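# Optimal Reuse of Pareto Fronts for Subset Selection with Dynamic Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection with cost constraints asks for a subset that maximizes a monotone objective within a budget. Pareto optimization algorithms such as POMC and FPOMC keep a population of solutions, which should help when the budget changes. However, they are only known to regain approximation ratios that a restart also achieves. In this paper, we ask how much better the ratio can become by reusing the population. For a submodular objective and a small budget increase, the best polynomial-time ratio is $(e-1)/e$ from scratch. We prove that it is $e/(e+1)$ given an old optimal solution, and $(e+1)/(e+2)$ given the old Pareto front. Two solutions, chosen without knowing the new budget, already give the last ratio. For objectives with submodularity ratio $\alpha$, the optimal ratios are $1-1/(e^\alpha+\alpha)$ and $1-1/(e^\alpha+\alpha+\alpha^2)$. We also give tight results for large increases and for approximate populations.

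## 1 Introduction

This paper studies the problem

$$\arg\max\nolimits_{X\subseteq V} f(X)\quad s.t.\quad c(X)\le B, \tag{1}$$

where the objective $f$ and the cost $c$ are monotone set functions and the budget $B$ may change. Instances arise in influence maximization [Kempe *et al.*, 2003] and sensor placement [Krause *et al.*, 2008], where the available resources vary over time.

Repairing a single greedy solution after each change can be arbitrarily bad [Roostapour *et al.*, 2019]. This has motivated algorithms that keep a population of trade-offs between $f$ and $c$. POMC [Qian *et al.*, 2017; Roostapour *et al.*, 2019], FPOMC [Bian *et al.*, 2021] and BPODC [Liu and Qian, 2024] all regain the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ after a change, where $\alpha_f$ is the submodularity ratio of $f$.

In these results the population only saves time, because the same ratio can be obtained from scratch. Yet if POMC runs long enough before the change, its population converges to the exact Pareto front, which no efficient algorithm can compute in general. This raises a question: *how much of that quality can be carried over to a larger budget in polynomial time, and is a population worth more than its best member?*

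We answer both parts. For an objective with submodularity ratio at least $\alpha$ and a new budget $B'$ with $B<B'\le(1+\alpha/20)B$, the best ratios are as follows.

| Kept from the old budget | General $\alpha$ | Submodular $f$ |
|---|---|---|
| nothing (baseline) | $1-1/e^{\alpha}$ | $(e-1)/e\approx0.632$ |
| an optimal solution | $1-1/(e^{\alpha}+\alpha)$ | $e/(e+1)\approx0.731$ |
| the Pareto front | $1-1/(e^{\alpha}+\alpha+\alpha^2)$ | $(e+1)/(e+2)\approx0.788$ |

One deterministic algorithm attains these ratios (Theorem 2). For submodular $f$, it needs only two members of the front: an optimal solution, and a cheapest solution with at least $e/(e+1)$ times its value. Improving either ratio by a constant takes exponentially many evaluations, even for linear costs and for any fixed $B'/B>1$, however close to 1 (Theorem 3). Keeping a separate front for each subset size, as FPOMC does, gives no further improvement.

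For submodular $f$, we also determine the value of an old optimum for every $B'/B>1$ (Theorem 4), and the value of approximate populations under small changes (Theorem 5).

## 2 Subset Selection with Cost Constraints

Let $V$ be a set of $n$ items, and write $f(S\mid X)=f(X\cup S)-f(X)$. We identify an item with its singleton. All set functions are monotone and vanish on $\emptyset$. The submodularity ratio $\alpha_f$ is the largest number in $[0,1]$ with $f(v\mid X)\ge\alpha_f f(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$. We fix $\alpha\in(0,1]$ and assume $\alpha_f\ge\alpha$, so $\alpha=1$ is the submodular case. Adding the items of $S$ one at a time shows that for all $S$ and all $X\subseteq Y$,

$$f(S\mid X)\ge\alpha f(S\mid Y),\qquad \sum\nolimits_{v\in S}f(v\mid X)\ge\alpha f(S\mid X). \tag{2}$$

Following Zhang and Vorobeychik [2016], algorithms see a monotone approximation $\hat c$ with $c\le\hat c\le\psi(n)c$. We assume that each $\hat c(v)$ is positive and that $\alpha_{\hat c}$ is positive and known. Let $w_v=\hat c(v)/\alpha_{\hat c}$ and $w(S)=\sum_{v\in S}w_v$. Then

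$$\hat c(X\cup S)\le\hat c(X)+w(S). \tag{3}$$

Ratios are measured against $\mathrm{OPT}(B)=\max\{f(X): w(X)\le B\}$. For a linear cost we have $w=\hat c=c$, and this is the true optimum of Eq. (1).

For general costs, this benchmark is at least as strong as the usual one [Qian *et al.*, 2017; Bian *et al.*, 2021]. The latter is an optimal solution $\tilde X$ for the reduced budget $B\alpha_{\hat c}(1+\zeta(K_B-1))/(\psi(n)K_B)$. Here $K_B$ is the largest size of a set with $c(X)\le B$, and $\zeta=\alpha_c^2\min_v c(v\mid V\setminus v)/c(v)\in[0,1]$. Adding the most expensive item of $\tilde X$ first gives

$$c(\tilde X)\ge\big(\zeta+(1-\zeta)/K_B\big)\sum\nolimits_{v\in\tilde X}c(v).$$

Hence $w(\tilde X)\le B$ and $f(\tilde X)\le\mathrm{OPT}(B)$.

**Definition 1** (Population)**.** *A population $P$ is a family of subsets with $\hat c\le B$ that contains $\emptyset$ and is stored with its $f$ and $\hat c$ values. A set $A$ is a $\phi$-solution for budget $\beta$ if $\hat c(A)\le\beta$ and $f(A)\ge\phi\max\{f(X):\hat c(X)\le\beta\}$. We call $P$ a $\phi$-front if it contains a $\phi$-solution for every $\beta\in[0,B]$.*

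An optimal solution is a 1-solution, and the exact Pareto front is a 1-front.

**Definition 2** (Adaptation to a Budget Increase)**.** *Given $f$, $\hat c$, a population for the budget $B$ and a new budget $B'>B$, find a subset with $\hat c(X)\le B'$ whose value approximates $\mathrm{OPT}(B')$.*

We write $\Delta=B'-B$ and $b=B/B'$, and measure running time by the number of evaluations.

Decreases are easy to settle. A 1-front already contains the new optimum. A single old optimum is useless, because it may be one item of cost $B$ that has the same effect on $f$ as the whole ground set.

## 3 Previous Algorithms

We review three lines of work. Our proofs borrow ideas from them, as indicated, but are self-contained.

### 3.1 Greedy Algorithms

The generalized greedy algorithm has ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ [Zhang and Vorobeychik, 2016; Qian *et al.*, 2017]. Starting the greedy process from every small subset, an idea of Khuller *et al.* [1999], gives the best possible ratio from scratch.

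**Theorem 1.** *For submodular $f$ and linear $c$, the ratio $1-1/e$ is achievable in polynomial time [Sviridenko, 2004]. For any $\alpha\in(0,1]$ and $\epsilon>0$, polynomially many evaluations cannot guarantee $1-e^{-\alpha}+\epsilon$, even for unit costs [Nemhauser and Wolsey, 1978, for $\alpha=1$; Kuhnle, 2026].*

Sviridenko's argument extends directly to the ratio $1-e^{-\alpha}$ (Lemma 2 below). Our lower bounds use the hidden-set technique behind the second statement; see also [Harshaw *et al.*, 2019]. The new difficulty is that the hidden set must remain hidden after optimal solutions for all old budgets have been revealed.

### 3.2 Pareto Optimization Algorithms

POMC stores the non-dominated solutions generated so far. FPOMC stores them separately for each subset size and selects parents greedily. BPODC favors parents whose cost is near the budget. For submodular objectives with uniform costs, Wigney and Neumann [2026] analyze the time to regain $1-1/e$. None of these guarantees passes the barrier in Theorem 1.

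### 3.3 Reoptimization Algorithms

Reoptimization starts from an optimal solution of a slightly different instance [Ausiello *et al.*, 2008; Böckenhauer *et al.*, 2008]. For local modifications, a standard argument turns a ratio $\rho$ into $1/(2-\rho)$: either keep the old optimum, or guess the modified part and approximate the rest. Mikhailyuk [2012] obtained the threshold $e/(e+1)$ in this way for maximum coverage when one element is inserted into or deleted from a set.

This is the closest earlier work we know, and Theorem 2(a) adapts its argument to a change of budget. The guarantee for a front needs a different step, which combines a cheap member of the population with an expensive item.

Other relations between budgets have also been studied. Rubinstein and Zhao [2022] pass $1-1/e$ on average over a random budget. Bienkowski *et al.* [2026] use optimal solutions for all cardinalities to build a good nested sequence. In our problem, the optimum for the target budget is what is missing.

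## 4 The WGMC Algorithm

We now present the Warm-started Greedy algorithm for Monotone objectives and Costs (WGMC). It enumerates small seeds $S$, which are guesses for the expensive part of a new optimum. For each seed, it looks up the best old solution $A_S$ that fits beside it. It then greedily completes $S$, $A_S$ and their union, all of which are feasible by Eq. (3).

**Algorithm 1** WGMC

**Input:** $f$, $\hat c$, a population $P$ and the new budget $B'$
**Parameter:** the seed size $p$

1. For each $S\subseteq V$ with $|S|\le p$ and $w(S)\le B'$:
   - choose $A_S\in\arg\max\{f(A): A\in P,\ \hat c(A)\le B'-w(S)\}$;
   - run GREEDY$(S)$, GREEDY$(A_S)$ and GREEDY$(A_S\cup S)$.
2. Return the best set found.

**Algorithm 2** GREEDY$(X)$: Subroutine of WGMC

1. Let $U=V\setminus X$.
2. While $U\ne\emptyset$, remove from $U$ an item $v$ maximizing $f(v\mid X)/w_v$. Add it to $X$ if $\hat c(X\cup v)\le B'$, and reject it otherwise.
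3. Return $X$.

WGMC uses $O(n^{p+2})$ evaluations, regardless of the population size.

## 5 Theoretical Analysis

We first prove the guarantees in the table (Theorem 2) and their optimality (Theorem 3). We then treat large increases (Theorem 4) and approximate populations (Theorem 5).

When analyzing WGMC, we let $O$ attain $\mathrm{OPT}(B')$ and scale $f$ so that $f(O)=1$; the case $f(O)=0$ is trivial. Let $\rho$ be the value returned, and let $M=\max_{A\in P}f(A)$. The empty seed gives $\rho\ge M$.

### 5.1 Approximation Guarantees

The first two lemmas are standard greedy estimates.

**Lemma 1.** *Let $R=B'-\hat c(X_0)\ge0$, and let $w(L)\le\ell$ with $\ell>0$. Let $\omega,\mu\ge0$ satisfy $w_v\le\omega$ and $f(v\mid Y)\le\mu$ for all $v\in L$ and $Y\supseteq X_0$. The output $X_G$ of* GREEDY$(X_0)$ *satisfies*

$$f(X_0\cup L)-f(X_G)\le\min\big\{e^{-\alpha(R-\omega)/\ell}f(L\mid X_0),\ \ e^{-\alpha R/\ell}f(L\mid X_0)+\mu\big\}.$$

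*Proof.* The claim is trivial if $L\subseteq X_G$. Otherwise, let $v^*$ be the first rejected item of $L$, and let $X_1$ be the current set at that time. Put $g(X)=\max\{f(X_0\cup L)-f(X),0\}$.

Up to and including that iteration, $L\setminus X\subseteq U$. By Eq. (2), the selected item $v$ therefore satisfies $f(v\mid X)/w_v\ge\alpha g(X)/\ell$, which gives $g(X\cup v)\le e^{-\alpha w_v/\ell}g(X)$. By Eq. (3), the rejection implies $w(X_1\setminus X_0)+w_{v^*}>R$. The two bounds follow by considering $g(X_1)$ and $g(X_1\cup v^*)$, respectively. □

**Lemma 2.** *Let $m=\lceil e^\alpha/\alpha\rceil$. If $H\subseteq O$ and $|H|+m\le p$, then $\rho\ge1-e^{-\alpha}(1-f(H))$.*

*Proof.* If $|O\setminus H|\le m$, then $O$ is a seed. Otherwise, extend $H$ to a seed $S$ by adding $m$ items of $O$, each with the largest current marginal gain. Let $\delta=f(S)-f(H)$.

For $v\in O\setminus S$ and $Y\supseteq S$, each of these $m$ gains is at least $\alpha f(v\mid Y)$. Thus $f(v\mid Y)\le\delta/(\alpha m)\le e^{-\alpha}\delta$. Lemma 1 with $X_0=S$, $L=O\setminus S$ and $\ell=w(L)\le R$ gives

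$$1-\rho\le e^{-\alpha}(1-f(H)-\delta)+e^{-\alpha}\delta.\qquad\square$$

The next lemma shows that if a small increase raises the optimum substantially, then a few items take up most of the new budget.

**Lemma 3.** *Suppose $\mathrm{OPT}(B)<1-\lambda$, where $\lambda>0$. Let $H=\{v\in O:w_v\ge\Delta\}$, $L=O\setminus H$ and $\ell=B'-w(H)$. Then $f(H')\ge\alpha\lambda|H'|$ for every $H'\subseteq H$, and*

$$w(L)\le\ell<\Big(\frac{2}{\alpha\lambda}+2-2|H|\Big)\Delta.$$

*Proof.* If $S\subseteq O$ and $w(S)\ge\Delta$, then $w(O\setminus S)\le B$, and so $f(S\mid O\setminus S)>\lambda$. By Eq. (2), a union of $i$ disjoint such sets has value at least $i\alpha\lambda$. This proves the first claim.

Cut $L$ into $j$ blocks with weights in $[\Delta,2\Delta)$ and a remainder of weight below $\Delta$. Then $w(L)<(2j+1)\Delta$ and $(j+|H|)\alpha\lambda\le f(O)=1$. Finally, $B<w(O)\le B'$ gives $w(L)\le\ell<w(L)+\Delta$. □

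**Theorem 2.** *Let $B<B'\le(1+\alpha/20)B$ and $p=\lceil e^\alpha/\alpha\rceil+2$. WGMC achieves the ratio*

*(a) $1-1/(e^\alpha+\alpha)$, if $P$ contains an optimal solution for $B$;*

*(b) $1-1/(e^\alpha+\alpha+\alpha^2)$, if $P$ is a 1-front;*

*(c) $(e+1)/(e+2)$, if $\alpha=1$ and $P$ contains an optimal solution $X^*$ for $B$ and a set that minimizes $\hat c$ subject to $f(X)\ge\frac{e}{e+1}f(X^*)$.*

*Proof.* Write the claimed ratio as $1-\lambda$, and suppose $\rho<1-\lambda$. Then $\mathrm{OPT}(B)\le M<1-\lambda$, so Lemma 3 applies. As $1/\lambda\le e+2<5$, it gives $\ell<B/2+(2-2|H|)\Delta$. In particular $w(L)<B<w(O)$. Hence $H\neq\emptyset$, and therefore $\ell<B/2$.

By Lemmas 2 and 3, every $H'\subseteq H$ with $|H'|\le2$ satisfies

$$\alpha\lambda|H'|\le f(H')<1-e^\alpha\lambda. \tag{4}$$

In case (a), the right-hand side equals $\alpha\lambda$, and $|H'|=1$ gives a contradiction.

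In cases (b) and (c), it equals $(\alpha+\alpha^2)\lambda\le2\alpha\lambda$. Thus $|H|=1$, and $H$ is a seed. By Eqs. (2) and (4),

$$f(L)=1-f(H\mid L)\ge1-f(H)/\alpha>1-(1+\alpha)\lambda. \tag{5}$$

Let $A=A_H$. Since $\hat c(A\cup L)\le2\ell<B$, the set $A\cup L$ was feasible before the change, and so $f(A\cup L)\le M$. Adding $H$ to it gives a superset of $O$. Hence

$$\rho\ge f(A\cup H)\ge f(A)+\alpha f(H\mid A\cup L)\ge f(A)+\alpha(1-M). \tag{6}$$

In case (b), $P$ contains an optimal solution for the budget $\ell$, so $f(A)\ge f(L)$. Eqs. (5) and (6) give $\rho>1-(1+\alpha)\lambda+\alpha\lambda=1-\lambda$, a contradiction.

In case (c), let $\theta=e/(e+1)$. Eq. (5) gives $f(L)>1-2\lambda=\theta(1-\lambda)>\theta M$. The second stored solution therefore costs at most $\hat c(L)\le\ell$, and so $f(A)\ge\theta M$. Eq. (6) gives

$$\rho\ge1-(1-\theta)M>1-(1-\theta)(1-\lambda)=1-\lambda,$$

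again a contradiction. □

### 5.2 Matching Lower Bounds

Fix $b\in(0,1)$ and a type of population. We call a ratio *unimprovable* if, for every $\epsilon>0$, any randomized algorithm that guarantees this ratio plus $\epsilon$ in expectation needs $2^{\Omega(n)}$ evaluations, for infinitely many $n$. All our hard instances have linear costs and $B/B'=b$.

Fix a small rational $\gamma>0$ and a large integer $k$ such that $t=\gamma k$ is an integer. Let $N$ be a set of $3k\lceil4^{1/\gamma}\rceil$ items containing a hidden subset $L$ of size $k$. For a set $X$, define

$$y=\max\{|X\cap L|-t,0\}/k,\qquad z=|X\cap N|/k-y.$$

Adding an item of $N$ increases exactly one of $y$ and $z$ by $1/k$.

**Lemma 4.** *Let $f_L(X)=\Phi(X\setminus N,y,z)$, where $\Phi$ does not depend on $(y,z)$ in the region $z\ge2$. Let $f_0(X)=\Phi(X\setminus N,0,|X\cap N|/k)$. Suppose that the costs, the budgets and the stored population do not depend on $L$. Suppose also that for every $L$, every feasible $X$ satisfies $f_0(X)\le\rho_0\,\mathrm{OPT}(B')$, where the optimum refers to $f_L$. Then any algorithm with $T$ evaluations has expected ratio at most $\rho_0+(T+1)2^{-k}$ on some $f_L$.*

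*Proof.* Choose $L$ uniformly at random and fix $X$. If $|X\cap N|\ge3k$, then $z\ge2$ and $f_L(X)=f_0(X)$. Otherwise,

$$\Pr[f_L(X)\ne f_0(X)]\le\Pr[|X\cap L|\ge t]\le\binom kt\Big(\frac{3k}{|N|}\Big)^t\le2^k4^{-k}=2^{-k}.$$

Fix the random bits of the algorithm, and answer at most $T$ queries by $f_0$. With probability at least $1-(T+1)2^{-k}$, the function $f_L$ agrees with $f_0$ on all queries and on the output. The run on $f_L$ is then identical and has ratio at most $\rho_0$. Averaging proves the claim. □

**The hard instance.** Let $\eta\in[1,1+\alpha]$, $E=e^\alpha+\alpha\eta$, $B'=(k+1)/\min\{b,1-b\}$ and $B=bB'$. The ground set consists of:

- the items of $N$ and $k$ decoys $a_1,\dots,a_k$, each of cost 1;
- an expensive item $v^+$ of cost $B'-k>B$;
- a bundle item $v^\circ$ of cost $k+1/2\le B$.

The set $L\cup v^+$ will be nearly optimal for $B'$. The sets $A_j=\{a_1,\dots,a_j\}$ and the bundle will occupy the old Pareto front, so that it says nothing about $L$.

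For $X$ without $v^\circ$, let $x=|X\cap A_k|/k$ and $r=x+z$, and let $s\in\{0,1\}$ indicate whether $v^+\in X$. Define

$$Q(r)=\begin{cases}e^{\alpha(1-r)},&r\le1,\\ \max\{2-r,0\},&r\ge1,\end{cases}\qquad \nu(r)=1+(\eta-1)\max\{1-r,0\},$$

$$\Gamma=\alpha\nu(x)+(1-\alpha)\nu(r)\big(1-(1-y)\min\{Q(r),1\}\big),$$

$$f_L(X)=E-D,\qquad D=(1-y)Q(r)+(1-s)\Gamma. \tag{7}$$

A set containing $v^\circ$ is evaluated after replacing $v^\circ$ by $N\cup A_k$. Note that $f_L(\emptyset)=0$ and $f_L(v^\circ)=E-1$, and that $D$ does not depend on $(y,z)$ when $z\ge2$.

**Lemma 5.** *The function $f_L$ is monotone and has submodularity ratio at least $\alpha$.*

*Proof.* It suffices to treat sets without $v^\circ$. Indeed, Eq. (2) then shows that an item standing for a subset preserves both properties.

The marginal gain of $v^+$ is $\Gamma$. It lies in $[\alpha\nu(x),\nu(x)]$ because $\nu(r)\le\nu(x)$. As $\nu$ is non-increasing, the claim holds for this item.

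For the other items, let $\sigma=(1-\alpha)(\eta-1)/\alpha\in[0,1]$ and abbreviate $Q(r)$ to $Q$. The function $D$ is continuous in $(x,y,z)$, with the following derivatives.

| Region | $-\partial_yD$ | $-\partial_zD$ |
|---|---|---|
| $r<1,\ s=1$ | $Q$ | $\alpha(1-y)Q$ |
| $r<1,\ s=0$ | $Q-(1-\alpha)\nu(r)$ | $\alpha((1-y)Q+\sigma y)$ |
| $1<r<2,\ s=1$ | $Q$ | $1-y$ |
| $1<r<2,\ s=0$ | $\alpha Q$ | $\alpha(1-y)$ |
| $r>2$ | $0$ | $0$ |

The formulas for $\partial_yD$ extend continuously to $r=1$ and $r=2$. Also, $-\partial_xD=-\partial_zD+(1-s)\alpha(\eta-1)$. Define

$$g_y=Q,\qquad g_z=\begin{cases}(1-y)Q+(1-s)\sigma y,&r<1,\\1-y,&1\le r<2,\\0,&r\ge2,\end{cases}\qquad g_x=g_z+(1-s)(\eta-1).$$

For $r\le1$, we have $\sigma\le1\le\nu(r)\le1+\alpha(1-r)\le Q$. This yields three properties:

1. $0\le\alpha g_i\le-\partial_iD\le g_i$ for $i\in\{x,y,z\}$.
2. Each $g_i$ is non-increasing in each of $s,x,y,z$.
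3. $g_z\ge g_y$ when $y=0$.

Now let $X\subseteq Y$ and $v\in(N\cup A_k)\setminus Y$. The point $(s,x,y,z)$ of $X$ is coordinatewise at most that of $Y$. Each of $f_L(v\mid X)$ and $f_L(v\mid Y)$ is the integral of some $-\partial_iD$ over a segment of length $1/k$, and is thus non-negative.

If the two segments have the same direction, properties 1 and 2 give $f_L(v\mid X)\ge\alpha f_L(v\mid Y)$. Otherwise, $v\in L$ and $|X\cap L|<t\le|Y\cap L|$. The segment of $Y$ then has direction $y$. The segment of $X$ has direction $z$, has $y=0$, and lies entirely below the point of $Y$. Properties 1–3 give the same inequality. □

**Theorem 3.** *For every $\alpha\in(0,1]$ and $b\in(0,1)$,*

*(a) given an optimal solution for $B$, the ratio $1-1/(e^\alpha+\alpha)$ is unimprovable;*

*(b) given the exact Pareto front up to $B$, the ratio $1-1/(e^\alpha+\alpha+\alpha^2)$ is unimprovable.*

*Part (b) still holds, with $2^{\Omega(\sqrt n)}$ evaluations, if an exact front is given for each subset size.*

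*Proof.* We first bound $f_0$ on the sets that are feasible for $B'$. Without $v^+$, the monotonicity of $D$ gives $f_0\le f_0(v^\circ)=E-1$. With $v^+$, the remaining budget is $k$. Then $v^\circ$ is absent and $r\le1$, so $f_0=E-Q(r)\le E-1$. On the other hand,

$$\mathrm{OPT}(B')\ge f_L(L\cup v^+)=E-\gamma Q(\gamma)\ge(1-\gamma)E.$$

Since $\gamma$ is arbitrarily small, Lemma 4 shows that $1-1/E$ is unimprovable for any population that does not depend on $L$.

(a) Take $\eta=1$. As $v^+$ costs more than $B$, the set $\{v^\circ\}$ is optimal for every budget in $[k+1/2,B]$. Use $P=\{\emptyset,\{v^\circ\}\}$.

(b) Take $\eta=1+\alpha$ and $P=\{A_0,\dots,A_k,\{v^\circ\}\}$. Budgets of at least $k+1/2$ are handled as in (a). It remains to show $D(X)\ge D(A_j)$ for any set $X$ of $j\le k$ unit-cost items. Such a set has $r+y=j/k\le1$. Since $\nu(x)\ge\nu(r)$,

$$D(X)\ge(1-y)Q(r)+(\alpha+(1-\alpha)y)\nu(r),$$

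whereas $D(A_j)=e^{-\alpha y}Q(r)+\alpha\nu(r)-\alpha^2y$. Hence

$$D(X)-D(A_j)\ge\xi(y):=(1-y-e^{-\alpha y})Q(r)+y\big((1-\alpha)\nu(r)+\alpha^2\big).$$

For fixed $r$, the function $\xi$ is concave and $\xi(0)=0$. At the other endpoint $\tau=1-r$, the inequality $e^{\alpha\tau}\ge1+\alpha\tau=\nu(r)$ gives

$$\xi(\tau)\ge(1+\alpha\tau)(1-\alpha\tau)-1+\alpha^2\tau=\alpha^2\tau(1-\tau)\ge0.$$

Thus $\xi\ge0$ on $[0,\tau]$, and $P$ is the exact Pareto front for every $L$.

For the last claim, add $\lceil2kB\rceil$ null items of cost $1/(2k)$ that do not affect $f_L$. Now $n=O(k^2)$. Let $X$ be feasible for $B$, so that $|X|\le2kB$.

- If $X$ has $j\le k$ unit-cost items and no bundle, replace these items by $A_j$.
- Otherwise, $X$ costs at least $k+1/2+(|X|-1)/(2k)$. Replace it by $v^\circ$ and $|X|-1$ null items.

Both replacements preserve the size, do not raise the cost and do not lower the value. So every size has an exact front that does not depend on $L$. □

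### 5.3 Large Budget Increases

From now on, $\alpha=1$. For large increases there is a second obstacle, which appears already with unit costs.

**Lemma 6.** *For $\phi\in(0,1]$, given a $\phi$-front, the ratio $1-\min\{1/e,\ (1-\phi b)e^{b-1}\}$ is unimprovable.*

*Proof.* Use the unit-cost items $N\cup A_k$ with $B'=k$ and $B=bk$. Let $x'=\min\{x,b\}$ and

$$f_L=1-(1-\phi x')(1-y)Q(z)/e.$$

Its partial derivatives are non-negative and non-increasing. At $y=0$, the derivative in $z$ is at least the derivative in $y$. As in Lemma 5, $f_L$ is therefore monotone and submodular.

Every item has value at most $1/k$, and $f_L(A_j)=\phi j/k$ for $j\le bk$. Hence these sets $A_j$ form a $\phi$-front. Also, $f_L(L)\ge1-\gamma$. A feasible set has $1-f_0\ge(1-\phi x')e^{x'-1}$. This expression is log-concave in $x'$, so its minimum on $[0,b]$ is attained at an endpoint. Lemma 4 completes the proof. □

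**Theorem 4.** *Let $f$ be submodular, $b,\epsilon\in(0,1)$, $d=1-b$ and $p=\lceil2/(\epsilon b)\rceil+3$.*

*(a) Given an optimal solution for $B$, WGMC comes within $4\epsilon$ of the ratio*

$$\min\{1-de^{-d},\ e/(e+1)\},$$

*which is unimprovable. If $de^{-d}\ge1/(e+1)$, that is, if $b\le b_0\approx0.598$, it is unimprovable even given a 1-front.*

*(b) Given a 1-front, WGMC achieves $(e+1)/(e+2)-\epsilon$ whenever $B'\le(1+1/(2e))B$.*

*Proof.* The lower bounds follow from Theorem 3(a) and from Lemma 6 with $\phi=1$.

For the guarantees, scale the costs so that $B'=1$. Write the target ratio, without the $\epsilon$ term, as $1-\lambda$, and assume $\rho<1-\lambda$. Let

$$H=\{v\in O:w_v>\epsilon b/2\},\quad L=O\setminus H,\quad \ell=1-w(H),\quad u=f(L\mid H),\quad A=A_H.$$

Submodularity and Lemma 2 give $f(L)\ge u>e\lambda$.

We first show that if $\ell>b/2$, $\hat c(X)\le\beta$ and $0\le b-\beta\le\ell$, then

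$$M\ge f(X)+\frac{b-\beta}{\ell}f(L\mid X)-\epsilon. \tag{8}$$

Add the items of $L$ to $X$ in any order, and record their gains, which sum to $f(L\mid X)\le1$. Sort the items by decreasing recorded gain per weight, and take the longest prefix of weight at most $b-\beta$. This prefix is all of $L$ or has weight at least $b-\beta-\epsilon\ell$. So it holds at least a fraction $(b-\beta)/\ell-\epsilon$ of the recorded gains. By submodularity, adding it to $X$ gains at least that much, and the resulting set is feasible for $b$. This proves Eq. (8).

If also $\ell\ge d$, taking $X=H$ and $\beta=1-\ell$ gives

$$M\ge1-ud/\ell-\epsilon. \tag{9}$$

(a) If $\ell\le b$, then $M\ge f(L)>e\lambda\ge1-\lambda$, a contradiction. Thus $\ell>b$ and $f(A)=M$. Put $q=1/\ell\ge1$ and $q_1=1/(e\lambda)\in[1,1+1/e]$.

Eq. (8) with $X=\emptyset$ gives $M\ge ubq-\epsilon\ge bq/q_1-\epsilon$. If $q\le q_1$, then $\ell\ge e\lambda\ge d$. Averaging $M\ge ubq-\epsilon$ and Eq. (9) with weights $d$ and $b$ then gives $M\ge b-\epsilon$. In all cases,

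$$M\ge\max\{b,\ bq/q_1\}-\epsilon. \tag{10}$$

Let $\pi=f(L\mid A\cup H)\le f(L\mid A)\le1$. Applying Lemma 1 with $\omega=\epsilon\ell$ to $A\cup H$ and to $A$ gives, respectively,

$$\lambda<1-\rho\le e^{bq-1+\epsilon}\pi,\qquad \rho\ge M+(1-e^{-dq})\pi-2\epsilon.$$

The first inequality implies $\pi\ge\lambda e^{1-bq}-\epsilon$. With $G(q)=1+e^{1-bq}-e^{1-q}$, we obtain

$$\rho\ge M+\lambda G(q)-\lambda-3\epsilon.$$

By Eq. (10), it remains to prove $\max\{b,bq/q_1\}+\lambda G(q)\ge1$. For $q\ge q_1$, the left-hand side is $\lambda(ebq+G(q))$, which increases with $q$. So it suffices to show $\lambda G(q)\ge d$ for $q=1+\tau$ with $0\le\tau\le1/e$. Note that $G(q)=1+e^{-\tau}(e^{dq}-1)$. There are two cases.

(1) $d\le1/3$. Then $G(q)\ge1+(1-\tau^2)d\ge(4-e^{-2})d\ge(e+1)d\ge d/\lambda$.

(2) $d>1/3$. The inequality $\sinh(qd/2)\ge q\sinh(d/2)$ gives $e^{dq}-1\ge qe^{d\tau/2}(e^d-1)$. As $\tau\le2/5$, we have

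$$\ln q+\frac{d\tau}{2}\ge\frac{2\tau}{2+\tau}+\frac{\tau}{6}\ge\tau.$$

Hence $G(q)\ge e^d\ge d/\lambda$.

(b) Here $\lambda=1/(e+2)$ and $b\ge2ed$. We have $f(L\mid A)\ge f(L\mid A\cup H)\ge1-\rho>\lambda$, and $f(A)\ge u$ whenever $\ell\le b$.

If $\ell\le b/2$, then $M\ge f(A\cup L)>(e+1)\lambda=1-\lambda$, a contradiction. So $\ell>b/2\ge d$. If $ud/\ell\le\lambda$, Eq. (9) proves the claim. Otherwise $b/\ell>2e\lambda/u>1$, and Eq. (8) with $X=A$ and $\beta=\ell$ gives

$$M\ge u+\frac{2e\lambda^2}{u}-\lambda-\epsilon=1-\lambda-\epsilon+\frac{(u-2\lambda)(u-e\lambda)}{u}\ge1-\lambda-\epsilon.\qquad\square$$

### 5.4 Approximate Populations

Bian *et al.* [2021] consider an algorithm that has ratio $\phi$ before a change and must regain it afterwards. The next theorem determines for which $\phi$ this is possible, up to a loss that vanishes with the size of the change.

**Theorem 5.** *Let $f$ be submodular, $\phi\in[1-1/e,1]$, $\epsilon\in(0,1)$, $B'\le(1+\epsilon^2/12)B$ and $p=\lceil1/\epsilon\rceil+3$. WGMC comes within $\epsilon$ of the ratio*

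$$\min\Big\{\phi,\frac{e}{e+1}\Big\}\ \text{ given a $\phi$-solution for }B,\qquad \min\Big\{\phi,\frac{\phi e+1}{\phi e+2}\Big\}\ \text{ given a $\phi$-front.}$$

*Both ratios are unimprovable for every $b\in(0,1)$.*

*Proof.* If $\mathrm{OPT}(B)\ge1-\epsilon$, then $\rho\ge\phi-\epsilon$. Otherwise, Lemma 3 with $\lambda=\epsilon$ gives $|H|\le1/\epsilon$ and $\ell\le4\Delta/\epsilon\le\epsilon B/3$. We may assume $L\neq\emptyset$, since otherwise $O$ is a seed. Let $u=f(L\mid H)\le f(L)$ and $A=A_H$. Lemma 2 gives $u\ge e(1-\rho)$.

For $X_0\in\{\emptyset,A\}$, apply Lemma 1 with $\omega=\ell$. Since $R-\omega\ge B-2\ell\ge\ell/\epsilon$, we get $\rho\ge f(X_0\cup L)-\epsilon$. The choice $X_0=\emptyset$ gives $\rho\ge e(1-\rho)-\epsilon$, which proves the first guarantee. For a $\phi$-front we have $f(A)\ge\phi u$, and submodularity gives

$$2\rho+\epsilon\ge f(A\cup H)+f(A\cup L)\ge1+f(A)\ge1+\phi e(1-\rho).$$

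This proves the second guarantee.

For the lower bounds, log-concavity gives $(1-\phi b)e^{b-1}\ge\min\{1/e,1-\phi\}=1-\phi$. So $\phi$ is unimprovable by Lemma 6, and Theorem 3(a) covers $e/(e+1)$.

For the remaining bound, use Eq. (7) with $\eta=\phi e+2-e\in[1,2]$, so that $E=\phi e+2$. We must check that the population in the proof of Theorem 3(b) is a $\phi$-front. Let $F(r)=E-Q(r)-\nu(r)\ge0$. A set $X$ of $j\le k$ unit-cost items has $f_L(X)\le F(r)+yQ(r)$. Using $1-e^{-y}\ge(1-1/e)y$ and $Q(r)\le e$, we get

$$f_L(A_j)=F(r)+(1-e^{-y})Q(r)+(\eta-1)y\ge F(r)+\phi yQ(r)\ge\phi f_L(X).\qquad\square$$

Thus, as $B'/B\to1$, the ratio $\phi-o(1)$ can be regained from one solution exactly when $\phi\le e/(e+1)\approx0.731$. From a front, it can be regained exactly when

$$\phi\le\frac{e-2+\sqrt{e^2+4}}{2e}\approx0.753.$$

## 6 Conclusion

This paper determines what old solutions are worth after a small budget increase. For submodular objectives, the unavoidable loss falls from $1/e$ to $1/(e+1)$ with an optimal solution, and to $1/(e+2)$ with one suitable additional solution. The rest of the Pareto front adds nothing in the worst case. The ratios for an optimal solution and for the front extend, with matching lower bounds, to every submodularity ratio.

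Two cases remain open. For submodular objectives, we have not determined the value of a front when $B/B'$ lies between about $0.598$ and $0.845$. For $\alpha<1$, our matching guarantees cover only increases of at most $\alpha B/20$.
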